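\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\dom}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xb}{\bar{\mathbf{x}}}

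\title{Global linear convergence of Newton's method from local stability,\\ without knowing the norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karimireddy, Stich and Jaggi proved that Newton's method needs $O(c^2\log\frac1\varepsilon)$ steps if the Hessian is $c$-stable on the whole level set. For logistic regression, $c$ can be exponential in the diameter of that set, and the known remedies give up affine invariance. We remove the exponential and keep the invariance. Suppose that, in some Euclidean norm unknown to the algorithm, the Hessian is $\sigma$-stable over a $1/K$ fraction of the diameter, so that $c$ may be as large as $\sigma^K$. Then (i) Newton's method with a randomly signed step-size needs $\tilde O(\sigma^2K^3)$ steps, (ii) adding the Hessian at one auxiliary point reduces this to $\tilde O(\sigma^2K+\sigma K^2)$, and (iii) no affine-invariant method can improve on $K^2$ by more than logarithmic factors. The upper bounds are dimension-free and allow approximate Hessians and inexact linear solves.
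\end{abstract}

\section{Introduction}\label{sec:intro}
Given a convex, twice continuously differentiable function $f\colon\real^n\to\real$, Newton's method approaches the problem
\begin{equation}\label{eq:problem}
f^\star=\min_{\xv\in\real^n}f(\xv)
\end{equation}
through updates of the form
\begin{equation}\label{eq:newton}
\xv_{t+1}\leftarrow\xv_t-\gamma_t[\nabla^2f(\xv_t)]^{-1}\nabla f(\xv_t)\,.
\end{equation}
The update is affine invariant. The user supplies no norm and no preconditioner, and a poor choice of coordinates does no harm.

Karimireddy, Stich and Jaggi \cite[Theorem 2]{ksj} gave a global analysis with the same invariance. They call the Hessian \emph{$c$-stable} if the second derivative of $f$ along any segment of the initial level set varies by a factor of at most $c$. For the step-size $1/c$ they prove the linear rate $1-1/c^2$. The difficulty is the size of $c$. For logistic regression with a level set of diameter $D$, their bound is $e^{2D}\log\frac1\varepsilon$ iterations.

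The same Hessian is stable up to a constant factor over unit distances. Trust-region and regularized methods use this \emph{local} stability to obtain rates polynomial in $D$ \cite{ksj,ball,doikov}. However, they must be told the norm in which those distances are measured, and their guarantees are only as good as that norm. It was asked in \cite{ksj} whether a choice of step-size in \eqref{eq:newton} could bring a similar gain. The answer given there was negative, on the evidence of an example in which one exact line search achieves almost nothing. We show that a polynomial rate is nevertheless attainable if the step-size may be negative.

\paragraph{A new step-size rule.}
Suppose that backtracking along the Newton direction stops at a step which barely changes $f$. The quadratic model failed at twice this step, so the step is long in the unknown norm. We take it with a nearly unbiased random sign. This does not increase $f$ in expectation, but it does increase the expected squared distance to the minimizer. The level set is bounded, so such steps cannot go on for long, and useful steps must occur at a polynomial rate. The norm appears only in this argument and never in the algorithm.

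\paragraph{Our contributions.}
We measure local stability by a pair $(\sigma,K)$, meaning a factor $\sigma$ over a $1/K$ fraction of the diameter (Section~\ref{sec:stability}). Our main result is that the iteration \eqref{eq:newton}, with signed step-sizes, converges linearly at the rate $1-\Omega(1/(\sigma^2K^3))$ (Section~\ref{sec:newton}). The choice $K=1$, $\sigma=c$ recovers the rate of \cite{ksj} up to an absolute constant. For logistic regression, $K=\lceil D\rceil$ replaces $e^{2D}$ by $O(D^3)$. In Section~\ref{sec:probe} we hand the random steps to an auxiliary point and lower $K^3$ to $K^2$, still with one linear system per iteration. Section~\ref{sec:extensions} treats inexact steps and gives a deterministic variant. In Section~\ref{sec:optimality} we prove that $\Omega(K^2/\log^2K)$ oracle calls are necessary for any method that is not given the norm.

\paragraph{Related work.}
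The closest work is \cite{ksj}. Its global rate was refined in \cite{rsn} using relative smoothness and convexity. Carmon et al.\ \cite{ball} reduced $c^2$ to $\tilde O(c)$ under a matrix form of stability. These bounds can still be exponential in $K$. When the norm is given and $\sigma$ is constant, trust-region methods need $\tilde O(K)$ steps \cite{cohen,ksj}, and acceleration gives $\tilde O(K^{2/3})$ in the Euclidean case \cite{ball}. Doikov \cite{doikov} obtains both rates for quasi-self-concordant functions \cite{bach} by gradient regularization. These methods, like those of \cite{marteau,adil,semenov}, use the norm or the data matrix explicitly.

Affine-invariant step-size rules with global guarantees are known under self-concordance and related conditions \cite{nn,aicn,revisited}. Those conditions measure distance in the Hessian norm, and their constants can be exponential in $D$ for the logistic loss. The invariant contracting methods of \cite[Appendix D]{ksj} and \cite{contracting} minimize a model over an explicitly given bounded domain, which \eqref{eq:problem} does not provide. We know of no earlier affine-invariant method for \eqref{eq:problem} whose dimension-free complexity is polynomial in $\sigma$ and $K$.

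Several of our tools come from elsewhere. Bounding the length of a confined random walk by its variance is the idea behind martingale cotype \cite{pisier} and the walk of Lovett and Meka \cite{lm}. Our auxiliary point moves inside ellipsoids defined by a barrier, as in the Dikin walk \cite{dikin}. Negative step-sizes were used for min-max problems in \cite{negative}. Our lower bound combines Nesterov's chain \cite{nesterov} with the flat regions and random rotations of Woodworth and Srebro \cite{ws}.

\section{Local stability of the Hessian}\label{sec:stability}
Fix a non-optimal starting point $\xv_0$ and a \emph{ceiling} $F\ge f(\xv_0)$, and assume that
\[
\dom=\{\xv\mid f(\xv)\le F\}
\]
is bounded. The default $F=f(\xv_0)$ is the setting of \cite{ksj}. We write $\xv^\star$ for a minimizer, $\Delta=F-f^\star$, $\norm{\wv}_M^2=\wv^\top M\wv$, and $\norm{\wv}_\xv=\norm{\wv}_{\nabla^2f(\xv)}$.

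\subsection{Definition}
Call a norm \emph{$\alpha$-convex}, for $\alpha\in(0,1]$, if
\begin{equation}\label{eq:convexnorm}
\norm{\uv+\wv}^2+\norm{\uv-\wv}^2\ge2\norm{\uv}^2+2\alpha\norm{\wv}^2\qquad\text{for all }\uv,\wv\,.
\end{equation}
The main case is that of a Euclidean norm, by which we mean $\norm{\cdot}_M$ for any $M\succ0$. It has $\alpha=1$.

\begin{assumption}[$(\sigma,K)$-stable Hessian]\label{asm:stable}
Let $\sigma\ge1$ and let $K\ge1$ be an integer. There exist an $\alpha$-convex norm $\norm{\cdot}$ and a radius $r>0$ such that the diameter $D$ of $\dom$ in this norm satisfies $D\le\alpha Kr$, and
\begin{equation}\label{eq:stable}
0<\norm{\vv-\uv}_\vv^2\le\sigma\norm{\vv-\uv}_\uv^2\qquad\text{for all distinct }\uv,\vv\in\dom\text{ with }\norm{\vv-\uv}\le r\,.
\end{equation}
\end{assumption}

Condition \eqref{eq:stable} is the local stability of \cite[Assumption 2]{ksj}. It compares two Hessians only along the segment joining the two points, and only inside $\dom$. Because we ask merely that a suitable norm exist, Assumption~\ref{asm:stable} is affine invariant. It also implies that $\nabla^2f(\xv)\succ0$ whenever $f(\xv)<F$.

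The global constant $c$ is the supremum of $\norm{\vv-\uv}_\vv^2/\norm{\vv-\uv}_\uv^2$ over all distinct $\uv,\vv\in\dom$. Cutting a segment into $K$ equal pieces shows that
\begin{equation}\label{eq:cbound}
c\le\sigma^K\,.
\end{equation}
In the analysis we use the normalized quantities
\[
\ell(\wv)=\frac{\alpha\norm{\wv}}{D}\,,\qquad W(\xv)=\frac{\alpha\norm{\xv-\xv^\star}^2}{D^2}\,.
\]
Thus $0\le W\le1$ on $\dom$. We call $\wv$ \emph{short} if $\ell(\wv)\le1/K$, which implies $\norm{\wv}\le r$.

\subsection{Sufficient conditions}
The usual hypotheses translate as follows. The proof is in Appendix~\ref{app:sufficient}.

\begin{proposition}\label{prop:sufficient}
Let $D$ denote the diameter of $\dom$ in the norm under discussion.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A $c$-stable Hessian is $(c,1)$-stable.
\item If \eqref{eq:stable} holds in a Euclidean norm, the Hessian is $(\sigma,\lceil D/r\rceil)$-stable.
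\item If \eqref{eq:stable} holds in another norm, the Hessian is $(\sigma,\lceil CD/r\rceil)$-stable. Here $C=1/(p-1)$ for $\ell_p$ with $1<p\le2$, $C=e\log n$ for $\ell_1$ with $n\ge3$, and $C=\sqrt n$ in general.
\item If $f$ is $k$-quasi-self-concordant in a Euclidean norm, $k>0$, the Hessian is $(e,\lceil kD\rceil)$-stable.
\end{enumerate}
\end{proposition}

\subsection{Applications}
By (i) and \eqref{eq:cbound}, we cover exactly the functions of \cite[Theorem 2]{ksj}. What changes is the quantity that governs the rate. Consider $f(\xv)=\sum_i\phi_i(\av_i^\top\xv)$ with $\norm{\av_i}_2\le1$ and $\abs{\phi_i'''}\le\phi_i''$. This form includes the three applications for which \cite{ksj} obtains $c=e^D$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Logistic regression}, with $\phi_i(t)=\log(1+e^{-t})$.
\item \emph{Entropic optimal transport}, whose dual consists of exponential and linear terms.
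\item \emph{Boosting}, with the exponential loss.
\end{enumerate}
Whenever $\dom$ is bounded, these functions are $(e,\lceil D\rceil)$-stable by (iv). The exponential gap between $c$ and $K$ does occur: the function $e^{-x}+x$ has $c=e^D$ exactly.

\section{Convergence of Newton's method with signed steps}\label{sec:newton}
All our methods begin with one ordinary backtracking step, which moves strictly below the ceiling. Solve\footnote{The system is solvable by Lemma~\ref{lem:first}. If $\nabla^2f(\xv_0)$ is singular, which requires $F=f(\xv_0)$, any solution will do. Affine invariance is understood up to this choice.} $\nabla^2f(\xv_0)\vv=-\nabla f(\xv_0)$ and set
\begin{equation}\label{eq:first}
\xv_1=\xv_0+s\vv\quad\text{for the first }s\in\{1,\tfrac12,\tfrac14,\dots\}\text{ with }f(\xv_0+s\vv)\le f(\xv_0)+\tfrac s2\ip{\nabla f(\xv_0)}{\vv}\,.
\end{equation}
Algorithm~\ref{alg:signed} then backtracks on both sides of the current point and tosses a slightly biased coin. It has the form \eqref{eq:newton} and uses neither the norm nor $\sigma$. If it reaches a minimizer, it stays there.

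\begin{algorithm}[ht]
\caption{Signed Newton method}\label{alg:signed}
\begin{algorithmic}[1]
\State \textbf{Input:} $\xv_0$, $K$, and $F$ (by default $f(\xv_0)$). Set $\beta=1/(8K)$ and compute $\xv_1$ by \eqref{eq:first}.
\For{$t=1,2,\dots$}
\State $\vv\leftarrow-[\nabla^2f(\xv_t)]^{-1}\nabla f(\xv_t)$, \quad $\lambda^2\leftarrow-\ip{\nabla f(\xv_t)}{\vv}$, \quad $h\leftarrow F-f(\xv_t)$
\State $s\leftarrow\beta\min\{1,\,h/(5\lambda^2)\}$
\State Halve $s$ until $f(\xv_t\pm s\vv)\le f(\xv_t)\mp s\lambda^2+\frac\beta2s\lambda^2$ holds for both signs\label{line:test}
\State Draw $\omega\in\{-1,1\}$ with $\expect\,\omega=\beta$, and set $\xv_{t+1}\leftarrow\xv_t+\omega s\vv$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:signed}
Under Assumption~\ref{asm:stable}, the iterates of Algorithm~\ref{alg:signed} remain in $\dom$, and for every $T\ge0$,
\[
\expect f(\xv_{T+1})-f^\star\le6\log(2c)\Big(1-\frac{2^{-12}}{\sigma^2K^3}\Big)^T\,[F-f^\star]\,,
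\]
where $\log(2c)\le K\log(2\sigma)$.
\end{theorem}

For the chosen $K$, the theorem holds with the smallest $\sigma$ that any admissible norm allows. We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first contains all the estimates we use about the Hessian. Its part (c) is needed only from Section~\ref{sec:probe} on.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{asm:stable}, the following hold for $\xv,\yv,\zv\in\dom$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\wv$ is short and $q=f(\xv)+\ip{\nabla f(\xv)}{\wv}+\frac\sigma2\norm{\wv}_\xv^2$ satisfies $q<F$, then $f(\xv+\wv)\le q$. With $c$ in place of $\sigma$, this holds for every $\wv$.
\item Let $\uv=\xv^\star-\xv$ and $a=-\ip{\nabla f(\xv)}{\uv}$. Then $a\ge f(\xv)-f^\star$ and $\norm{\uv}_\xv^2\le\min\{\sigma K,c\}\,a$.
\item If $f(\yv),f(\zv)\le f^\star+G$, then $\norm{\yv-\zv}_\zv^2\le8\sigma K^2G$ and $\ip{\nabla f(\zv)}{\yv-\zv}^2\le16\sigma K^2G^2$.
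\end{enumerate}
\end{lemma}

The second says that a long step with a nearly fair sign moves outwards on average.

\begin{lemma}\label{lem:drift}
If $\xv\pm\wv\in\dom$ and $\omega$ is a random sign with mean $\beta\ge0$, then
\[
\expect\,W(\xv+\omega\wv)\ge W(\xv)+\ell(\wv)^2-2\beta\,\ell(\wv)\,.
\]
\end{lemma}

The third is essentially one step of the analysis in \cite{ksj}.

\begin{lemma}\label{lem:first}
The step \eqref{eq:first} is well defined, and $h_1=F-f(\xv_1)$ satisfies $h_1\ge\max\{F-f(\xv_0),\,\Delta/(4c^2)\}$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:signed}.}
Let $\theta=1/(\sigma^2K)$ and $\kappa=\theta/128$, so that $\kappa\le\beta/16$. For $f(\xv)<F$ define
\[
R(\xv)=\Big(\frac{\Delta}{F-f(\xv)}\Big)^\theta,\qquad\Psi=R-1\,,\qquad V=\Psi\cdot(1-\kappa W)\,.
\]
We show that $V$ contracts in expectation. Condition on a non-optimal iterate $\xv=\xv_t$ with $f(\xv)<F$. Functions without an argument are evaluated at $\xv$, and a subscript $+$ denotes their value at $\xv_{t+1}$. Put $\delta=f(\xv)-f^\star$, so that $\Delta=\delta+h$. We have $\delta/\Delta\le\log(\Delta/h)\le\delta/h$, and $y\le e^y-1\le e^y\min\{1,y\}$ for $y\ge0$. Hence
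\begin{equation}\label{eq:psi}
\frac{\theta\delta}{\Delta}\le\Psi\le R\min\Big\{1,\frac{\theta\delta}{h}\Big\}\,.
\end{equation}

\emph{Every step is long or useful.}
Each trial value of $s$ has $s\lambda^2\le\beta h/5$, so the right-hand side of the test in line~\ref{line:test} is below $F$. In particular $f(\xv\pm s\vv)<F$ for the accepted $s$. Since $\norm{\vv}_\xv^2=\lambda^2$, Lemma~\ref{lem:bounds}(a) shows that the test is passed whenever $s\le\beta/\sigma$ and $s\vv$ is short. Either the accepted $s$ is the initial trial, or the test failed at $2s$. So at least one of the following holds:
\[
\text{(long)}\quad\ell(s\vv)>\frac1{2K}=4\beta\,,\qquad\qquad\text{(useful)}\quad s\ge\beta\min\Big\{\frac1{2\sigma},\frac h{5\lambda^2}\Big\}\,.
\]
With $\uv$ and $a$ as in Lemma~\ref{lem:bounds}(b), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:decrement}
\lambda^2\ge\frac{a^2}{\norm{\uv}_\xv^2}\ge\frac{\delta}{\sigma K}\,.
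\end{equation}
Let $p=s\lambda^2/h\le\beta/5$. For a useful step, \eqref{eq:decrement} and \eqref{eq:psi} yield
\begin{equation}\label{eq:useful}
p\ge\frac\beta5\min\Big\{\frac{\theta\delta}h,1\Big\}\ge\frac{\beta\Psi}{5R}\,.
\end{equation}

\emph{The change in $\Psi$.}
The test guarantees $F-f(\xv_{t+1})\ge h(1-\xi)$ with $\xi=p(\beta/2-\omega)$. Here
\[
\expect\,\xi=-\tfrac12\beta p\,,\qquad\expect\,\xi^2=(1-\tfrac34\beta^2)p^2\le p^2\,,\qquad\abs\xi\le\tfrac{17}{16}p<0.03\,.
\]
On $[-0.03,0.03]$ the second derivative of $(1-\xi)^{-\theta}$ is at most $2\theta/0.97^3\le\frac52\theta$. Setting $\zeta=\xi+\frac54\xi^2$ and using $p\le\beta/5$, we obtain
\[
\Psi_+\le\Psi+\theta R\zeta\,,\qquad\expect\,\zeta\le-\tfrac14\beta p\,,\qquad\abs\zeta\le2p\,.
\]

\emph{The change in $V$.}
Since $0\le W_+\le1$,
\[
V_+\le(\Psi+\theta R\zeta)(1-\kappa W_+)\le\Psi(1-\kappa W_+)+\theta R(\zeta+\kappa\abs\zeta)\,.
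\]
Take expectations and write $\ell=\ell(s\vv)$. Lemma~\ref{lem:drift} and $\kappa\le\beta/16$ give
\[
V-\expect V_+\ge\kappa\Psi(\ell^2-2\beta\ell)+\tfrac18\theta\beta Rp\,.
\]
For a long step, $\ell^2-2\beta\ell\ge8\beta^2$, so the right-hand side is at least $\theta\beta^2\Psi/16$. For a useful step, $\ell^2-2\beta\ell\ge-\beta^2$ and \eqref{eq:useful} show that it is at least $(\frac1{40}-\frac1{128})\theta\beta^2\Psi\ge\theta\beta^2\Psi/64$. As $\Psi\ge V$, in both cases
\[
\expect V_+\le\Big(1-\frac{\theta\beta^2}{64}\Big)V=\Big(1-\frac{2^{-12}}{\sigma^2K^3}\Big)V\,.
\]

\emph{From $V$ to the function value.}
By Lemma~\ref{lem:first}, $\Lambda=\log(\Delta/h_1)$ is at most $2\log(2c)$. By \eqref{eq:cbound}, $\theta\Lambda\le\log(4\sigma^2)/\sigma^2\le\log4$. Therefore $V(\xv_1)\le e^{\theta\Lambda}-1\le2.2\,\theta\Lambda$. On the other hand, \eqref{eq:psi} gives $\delta\le\frac{128}{127}\Delta V/\theta$ at every iterate. Applying the contraction $T$ times completes the proof.\qed

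\section{Newton's method with a learned trust region}\label{sec:probe}
In Algorithm~\ref{alg:signed} one point has two tasks: it must descend, and it must spread out until its Hessian gives a good direction. We gain a factor $K$ by assigning the second task to a separate point $\zv$, the \emph{probe}.

\subsection{The algorithm}
The routine \textsc{Reduce}$(\xb,h)$ tries to lower the function value by $h$. It regularizes the Newton system with $\nabla^2f(\zv)+\nabla f(\zv)\nabla f(\zv)^\top/h$. This matrix plays the role of a trust region, and it transforms like a Hessian under a change of coordinates. A step that succeeds is taken by $\xv$. A step that fails is taken by the probe, with a fair random sign.

\begin{algorithm}[ht]
\caption{Newton method with a probe}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{Input:} $\xv_0$, $\sigma$, $K$, $F$, and $\varepsilon$. Set $N=\sigma^2K+700\sigma K^2$.
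\State Compute $\xv_1$ by \eqref{eq:first}, and set $\xb\leftarrow\xv_1$, \ $h\leftarrow F-f(\xv_1)$, \ $\yv\leftarrow\textsc{Reduce}(\xb,h)$
\State \textbf{while} $f(\yv)\le f(\xb)-h$ \textbf{do} \ $\xb\leftarrow\yv$, \ $h\leftarrow2h$, \ $\yv\leftarrow\textsc{Reduce}(\xb,h)$\label{line:up}
\State \textbf{while} $h>\varepsilon$ \textbf{do} \ $h\leftarrow h/2$, \ $\yv\leftarrow\textsc{Reduce}(\yv,h)$\label{line:down}
\State \textbf{Output:} $\yv$
\Statex
\Function{Reduce}{$\xb,h$}
\State $\xv\leftarrow\xb$, \quad $\zv\leftarrow\xb$, \quad $P\leftarrow h/N$
\While{$f(\xv)>f(\xb)-h$}
\State $A\leftarrow\sigma\nabla^2f(\xv)+\nabla^2f(\zv)+\nabla f(\zv)\nabla f(\zv)^\top/h$
\State $\wv\leftarrow-A^{-1}\nabla f(\xv)$, \quad $\lambda^2\leftarrow-\ip{\nabla f(\xv)}{\wv}$
\State \textbf{if} $\lambda^2<P$ \textbf{then return} $\xv$ \textbf{else} $\vv\leftarrow(P/\lambda^2)\wv$\label{line:cert}
\If{$f(\xv+\vv)\le f(\xv)-P/2$}
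\State $\xv\leftarrow\xv+\vv$
\Else
\State Halve $s$ from $1$ until $f(\zv\pm s\vv)\le f(\zv)\pm s\ip{\nabla f(\zv)}{\vv}+\sigma P/2$ for both signs\label{line:ptest}
\State $\zv\leftarrow\zv+\omega s\vv$ for a uniform random sign $\omega$
\State \textbf{if} $f(\zv)>f(\xb)+h/2$ \textbf{then} $\zv\leftarrow\xb$\label{line:reset}
\EndIf
\EndWhile
\State \textbf{return} $\xv$
\EndFunction
\end{algorithmic}
\end{algorithm}

By an \emph{iteration} we mean one pass through the loop of \textsc{Reduce}. It costs one linear solve, one new gradient and Hessian, and a few function values (see Appendix~\ref{app:search}).

\subsection{Convergence analysis}
\begin{theorem}\label{thm:probe}
Under Assumption~\ref{asm:stable}, for any $\varepsilon\in(0,\Delta]$, the output of Algorithm~\ref{alg:probe} always satisfies $f(\yv)-f^\star\le\varepsilon$. The expected number of iterations is at most
\[
3(\sigma^2K+700\sigma K^2)\log_2\frac{4\Delta^2}{h_1\varepsilon}\,.
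\]
The logarithm is at most $\log_2(16c^2\Delta/\varepsilon)$. If $F\ge f(\xv_0)+\varepsilon$, it is also at most $2\log_2(2\Delta/\varepsilon)$.
\end{theorem}

The theorem reduces to a statement about a single call.

\begin{lemma}\label{lem:reduce}
Let $h>0$ and $f(\xb)+h\le F$. Then \textsc{Reduce}$(\xb,h)$ performs at most $3N$ iterations in expectation. It returns a point $\xv$ with $f(\xv)\le f(\xb)$ such that $f(\xv)\le f(\xb)-h$ or $f(\xv)-f^\star\le h$.
\end{lemma}

\begin{proof}
At the start of each iteration, $f(\xb)-h<f(\xv)\le f(\xb)$ and $f(\zv)\le f(\xb)+h/2$.

\emph{The stopping rule is correct.}
Suppose that $\delta=f(\xv)-f^\star>h$. Then the values of $f$ at $\xv$, $\zv$ and $\xv^\star$ are at most $f^\star+3\delta$. Write $\uv=\xv^\star-\xv=(\xv^\star-\zv)-(\xv-\zv)$ and apply Lemma~\ref{lem:bounds}(c) to both terms:
\[
\norm{\uv}_\zv^2\le96\sigma K^2\delta\,,\qquad\ip{\nabla f(\zv)}{\uv}^2\le576\sigma K^2\delta^2\,.
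\]
Together with Lemma~\ref{lem:bounds}(b) and $a\ge\delta>h$, this gives
\begin{equation}\label{eq:cert}
\norm{\uv}_A^2\le(\sigma^2K+672\sigma K^2)\frac{a^2}h\le\frac{a^2}P\,.
\end{equation}
So $\lambda^2\ge a^2/\norm{\uv}_A^2\ge P$. Hence line~\ref{line:cert} returns only when $\delta\le h$.

\emph{The probe takes long steps.}
If the routine does not return, then $\ip{\nabla f(\xv)}{\vv}=-P$ and $\norm{\vv}_A^2=P^2/\lambda^2\le P$. In particular,
\begin{equation}\label{eq:small}
\sigma\norm{\vv}_\xv^2\le P\,,\qquad\norm{\vv}_\zv^2\le P\,,\qquad\ip{\nabla f(\zv)}{\vv}^2\le h^2/N\,.
\end{equation}
If $\vv$ is short, Lemma~\ref{lem:bounds}(a) gives $f(\xv+\vv)\le f(\xv)-P/2$. Thus the probe moves only when $\vv$ is not short. The right-hand side of the test in line~\ref{line:ptest} is at most
\[
f(\xb)+h\Big(\frac12+\frac1{\sqrt N}+\frac\sigma{2N}\Big)<F\,.
\]
So the accepted points $\zv\pm s\vv$ lie in $\dom$, and by Lemma~\ref{lem:bounds}(a) the test is passed whenever $s\vv$ is short. Whether or not $s$ was halved, we conclude that $\ell(s\vv)>1/(2K)$.

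\emph{The probe takes few steps.}
Let $Y(\zv)=(f(\zv)-f(\xb))/h$ and $\psi(y)=\max\{y,0\}^2$, and consider
\[
\Phi(\zv)=W(\zv)-4\psi(Y(\zv))\,.
\]
By Lemma~\ref{lem:drift} with $\beta=0$, a move of the probe raises $W$ by at least $1/(4K^2)$ in expectation. It raises $Y$ by at most $\omega b+\sigma/(2N)$, where $b=s\ip{\nabla f(\zv)}{\vv}/h$ satisfies $b^2\le1/N$ by \eqref{eq:small}. The function $\psi$ is nondecreasing and $\psi(y+d)\le\psi(y)+\psi'(y)d+d^2$. Also $0\le\psi'(Y)\le1$ before the move. Hence $\psi(Y)$ grows in expectation by at most
\[
\frac\sigma{2N}+\frac1N+\frac{\sigma^2}{4N^2}\le\frac{2\sigma}N\le\frac1{350K^2}\,.
\]
So each move raises $\Phi$ by at least $(\frac14-\frac4{350})/K^2\ge1/(5K^2)$ in expectation. A reset in line~\ref{line:reset} can only raise $\Phi$ further, because $Y(\zv)>1/2$ implies $\Phi(\zv)<0\le\Phi(\xb)$.

Since $\Phi$ starts nonnegative and never exceeds $1$, the expected number of probe moves in any finite number of iterations is at most $5K^2$. By monotone convergence the same holds for the whole call. The point $\xv$ moves at most $\lceil2N\rceil$ times, as each move gains $P/2$. The expected total is at most $2N+5K^2+2\le3N$.
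\end{proof}

\paragraph{Proof of Theorem~\ref{thm:probe}.}
Line~\ref{line:up} doubles $h$ only after $f$ has dropped by $h$. The hypothesis of Lemma~\ref{lem:reduce} therefore holds at every call. In particular $h\le\Delta$, so there are at most $\log_2(\Delta/h_1)$ doublings. When they end, the lemma gives $f(\yv)-f^\star\le h$.

Each call in line~\ref{line:down} starts with an error of at most $2h$, and either outcome leaves an error of at most $h$. There are at most $\lceil\log_2(\Delta/\varepsilon)\rceil$ such calls. In total there are at most $\log_2(4\Delta^2/(h_1\varepsilon))$ calls. The last two claims follow from Lemma~\ref{lem:first}.\qed

\subsection{Improvement in the rate}
The table lists iteration counts for $\sigma=e$ and a Euclidean norm, omitting logarithmic factors in $K$ and $\Delta/\varepsilon$. For logistic regression one may read $K$ as $O(\lceil D\rceil)$.

\begin{center}
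\begin{tabular}{lcc}
\toprule
Method & Needs the norm & Iterations\\
\midrule
Trust region \cite{ksj} & yes & $K$\\
Accelerated, with matrix stability \cite{ball} & yes & $K^{2/3}$\\
\midrule
Newton with a fixed step-size \cite{ksj} & no & $c^2\le e^{2K}$\\
Newton with signed steps (Theorem~\ref{thm:signed}) & no & $K^3$\\
Newton with a probe (Theorem~\ref{thm:probe}) & no & $K^2$\\
Lower bound (Theorem~\ref{thm:lower}) & no & $K^2$\\
\bottomrule
\end{tabular}
\end{center}

The entry for Theorem~\ref{thm:probe} uses the ceiling $F=f(\xv_0)+\varepsilon$. For $\varepsilon\le f(\xv_0)-f^\star$, convexity shows that this at most doubles the diameter. For quasi-self-concordant functions it therefore at most doubles $K$. If stability is known only for $F=f(\xv_0)$, the bound contains an additional start-up cost $O(K^2\log(2c))$, independent of $\varepsilon$.

\section{Approximate and deterministic extensions}\label{sec:extensions}
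\subsection{Inexact steps}
As in \cite{ksj}, we allow multiplicative errors both in the Hessian and in the subproblem. Suppose that each Hessian is replaced by a symmetric matrix $H$ with $\eta^{-1}H\preceq\nabla^2f\preceq\eta H$, where $\eta\ge1$. Suppose also that each system $A\wv=-\gv$ is solved only to accuracy $\Theta\in(0,1]$, in the sense that
\[
Q(\wv)\le\Theta\min Q\qquad\text{for }Q(\wv)=\ip\gv\wv+\tfrac12\norm{\wv}_A^2\,.
\]
We then rescale $\wv$ so that it minimizes $Q$ on its own span.

\begin{theorem}\label{thm:inexact}
With these errors, Lemma~\ref{lem:first} and Theorems~\ref{thm:signed} and~\ref{thm:probe} remain valid if $\sigma$ and $c$ are replaced throughout, including in Algorithm~\ref{alg:probe}, by $\sigma'=\eta\sigma/\Theta$ and $c'=\eta c/\Theta$.
\end{theorem}

\subsection{Removing the randomness}
In a Euclidean norm, the variance argument needs only that the signs of different steps be orthogonal. We can therefore replace the random probe by $O(K^2)$ probes that follow the rows of a Hadamard matrix. This costs more Hessians, but only a logarithmic factor in linear solves.

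\begin{theorem}\label{thm:det}
Let Assumption~\ref{asm:stable} hold with a Euclidean norm, and let $\varepsilon\in(0,\Delta]$ and $B=\log_2(4\Delta^2/(h_1\varepsilon))$. A deterministic affine-invariant method finds $\yv$ with $f(\yv)-f^\star\le\varepsilon$ using $O(NB\log(2K))$ linear solves and $O(NB\log(2K)+K^4B)$ gradients and Hessians.
\end{theorem}

The proofs are in Appendices~\ref{app:inexact} and~\ref{app:det}.

\section{Optimality of results}\label{sec:optimality}
\paragraph{The exponent two is optimal.}
We consider arbitrary randomized algorithms which may query the value, gradient and Hessian of $f$ anywhere in $\real^n$. They are given $\sigma$, $K$ and $F$, but not the norm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $K$, the following holds in some dimension $n=K^{O(1)}$. For every algorithm making at most $c_0K^2/\log^2K$ queries, there is a convex $C^2$ function $f$ with these properties:
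\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $f(\xv_0)=0$ at $\xv_0=\mathbf 0$, and $-28\le f^\star\le-3$.
\item For the ceiling $F=1$, the Hessian is $(2,K)$-stable in a Euclidean norm.
\item With probability at least $3/4$, the output $\yv$ has $f(\yv)-f^\star>1$.
\end{enumerate}
\end{theorem}

On these functions, Algorithm~\ref{alg:probe} with $\varepsilon=1$ needs $O(K^2)$ iterations and $O(K^2\log K)$ queries in expectation. The two bounds thus agree up to logarithmic factors.

The hard function is a chain of $m$ links, each of which is invisible until it has been stretched by one unit. A query uncovers at most one new link. When distance is measured by the stretches of the links, the level set has diameter only $O(\sqrt m)$. The construction is in Appendix~\ref{app:lower}.

\paragraph{The price of affine invariance.}
An affine-invariant method behaves identically after the change of variables that turns the norm of Theorem~\ref{thm:lower} into $\norm{\cdot}_2$. It therefore needs $\tilde\Omega(K^2)$ queries even on functions that are stable in the standard norm. On those same functions, the trust-region method needs only $O(K)$ iterations \cite[Theorem 3]{ksj}. So knowing a good norm does help, but by a polynomial factor rather than an exponential one.

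\section{Conclusion}
The linear rate of Newton's method need not depend on the global stability constant. With signed step-sizes, it is polynomial in the local stability parameters of the best Euclidean norm, although the method never sees that norm. With one auxiliary point, the dependence on $K$ is optimal among affine-invariant methods up to logarithms.

We do not know whether $K^2$ can be reached using Newton directions alone. Our lower bound does not address the dependence on $\sigma$. The two-sided steps also do not carry over directly to constrained or proximal problems. Finally, our constants were chosen for short proofs, and we make no claim about practical performance.

\begin{thebibliography}{99}\small
\bibitem{adil} D.~Adil, B.~Bullins, and S.~Sachdeva. Unifying width-reduced methods for quasi-self-concordant optimization. \emph{NeurIPS}, 2021.
\bibitem{as} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.
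\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{bcl} K.~Ball, E.~Carlen, and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{cohen} M.~Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.
\bibitem{doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
\bibitem{contracting} N.~Doikov and Y.~Nesterov. Affine-invariant contracting-point methods for convex optimization. \emph{Math. Program.}, 198, 2023.
\bibitem{rsn} R.~Gower, D.~Kovalev, F.~Lieder, and P.~Richt\'arik. RSN: Randomized subspace Newton. \emph{NeurIPS}, 2019.
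\bibitem{revisited} S.~Hanzely, F.~Abdukhakimov, and M.~Tak\'a\v{c}. Newton method revisited: Global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures. \emph{ICLR}, 2026.
\bibitem{aicn} S.~Hanzely, D.~Kamzolov, D.~Pasechnyuk, A.~Gasnikov, P.~Richt\'arik, and M.~Tak\'a\v{c}. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. \emph{NeurIPS}, 2022.
\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem{dikin} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem{ksj} S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
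\bibitem{lm} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.
\bibitem{marteau} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. \emph{NeurIPS}, 2019.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
\bibitem{semenov} A.~Semenov, M.~Jaggi, and N.~Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710, 2025.
\bibitem{negative} H.~Shugart and J.~Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.
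\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Sufficient conditions for local stability}\label{app:sufficient}
\paragraph{Proof of Proposition~\ref{prop:sufficient}.}
Part (ii) is the case $\alpha=1$ of the definition, and (i) is (ii) with $r=D$.

For (iii), the norm $\ell_p$ with $1<p\le2$ satisfies \eqref{eq:convexnorm} with $\alpha=p-1$ \cite{bcl}. Next, if $\norm{\cdot}'\le\norm{\cdot}\le C'\norm{\cdot}'$, then passing to $\norm{\cdot}'$ does not increase the diameter and preserves \eqref{eq:stable} with radius $r/C'$. For $\ell_1$, use $\ell_p$ with $p=1+1/\log n$ and $C'=e$. For a general norm, John's theorem \cite{john} provides a Euclidean norm with $C'=\sqrt n$.

For (iv), let $\phi(t)=f(\uv+t\wv)$ with $\uv\in\dom$ and $\wv\ne\mathbf 0$. Quasi-self-concordance implies $\abs{\phi'''}\le k\norm{\wv}\phi''$, and so $\phi''(t)\le e^{k\abs t\norm{\wv}}\phi''(0)$. If $\phi''(0)=0$, then $\phi$ is affine and $\dom$ is unbounded, a contradiction. Thus \eqref{eq:stable} holds with $\sigma=e$ and $r=1/k$.\qed

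\section{Line search strategies}\label{app:search}
Each backtracking loop tries values $s=2^{-j}s_0$. Our proofs use only that the test is passed at the chosen $j$, and that either $j=0$ or the test fails at $j-1$.

Every $j\ge J=\lceil\log_2(cK)\rceil$ passes. For \eqref{eq:first} and Algorithm~\ref{alg:signed}, this follows from the version of Lemma~\ref{lem:bounds}(a) with $c$. For Algorithm~\ref{alg:probe}, that version and \eqref{eq:small} give $\xv+\vv/c\in\dom$. Hence $\ell(\vv)\le c$, and $s\vv$ is short once $s\le1/(cK)$.

We may therefore try $j=0,1,2,4,\dots$ until the test is passed, and then bisect between a failing and a passing index. This takes $O(\log(J+2))$ function values per iteration. By \eqref{eq:cbound}, that is $O(\log(2K))$ for constant $\sigma$.

\paragraph{Unknown $K$.}
One can run copies of Algorithm~\ref{alg:signed} with $K=2^i$ for $i=0,1,\dots$, give copy $i$ a share of the iterations proportional to $(i+1)^{-2}$, and report the best point found. A $(\sigma,K)$-stable Hessian is also $(\sigma,K')$-stable for $K'\ge K$. So this attains Theorem~\ref{thm:signed} for all valid pairs $(\sigma,K)$ at once, with an overhead of $O(\log^2(2K))$.

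\section{Additional proofs}
\subsection{Proofs of Lemmas~\ref{lem:bounds}, \ref{lem:drift} and~\ref{lem:first}}\label{app:lemmas}
\paragraph{Lemma~\ref{lem:bounds}(a).}
Let $\phi(t)=f(\xv+t\wv)$ and $q(t)=\phi(0)+t\phi'(0)+\frac\sigma2t^2\phi''(0)$. Since $q$ is convex with $q(0)\le F$ and $q(1)<F$, we have $q<F$ on $(0,1]$. Moreover $\phi(0)<F$ or $\phi'(0)<0$. Hence $t_0=\max\{t\in[0,1]\mid\phi(t)\le F\}$ is positive.

On $[0,t_0]$ the segment lies in $\dom$, so $\phi''\le\sigma\phi''(0)$ there. Thus $\phi(t_0)\le q(t_0)<F$, which by continuity forces $t_0=1$. With $c$ in place of $\sigma$, the bound on $\phi''$ does not require $\wv$ to be short.

\paragraph{Lemma~\ref{lem:bounds}(b).}
The first claim is convexity. For $\phi(t)=f(\xv+t\uv)$ we have $\phi'(1)=0$, and so $a=\int_0^1\phi''$. Now use $\phi''\ge\phi''(0)/\sigma$ on $[0,1/K]$, or $\phi''\ge\phi''(0)/c$ on $[0,1]$.

\paragraph{Lemma~\ref{lem:bounds}(c).}
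The function $\phi(t)=f(\zv+t(\yv-\zv))-f^\star$ maps $[0,1]$ into $[0,G]$. Let $\mu$ be the minimum of $\phi''$ on $[0,1/K]$. Then
\[
\frac{\mu}{4K^2}\le\phi(0)-2\phi\Big(\frac1{2K}\Big)+\phi\Big(\frac1K\Big)\le2G\,.
\]
By stability, $\phi''\le\sigma\mu\le8\sigma K^2G$ on $[0,1/K]$, which contains the first claim. At $t=1/(2\sqrt\sigma K)$ it gives $0\le\phi(t)\le2G+t\phi'(0)$, and hence $\phi'(0)\ge-4\sqrt\sigma KG$. Convexity gives $\phi'(0)\le G$, and the second claim follows.\qed

\paragraph{Lemma~\ref{lem:drift}.}
With $W^\pm=W(\xv\pm\wv)$, the expectation equals $\frac12(W^++W^-)+\frac\beta2(W^+-W^-)$. The first term is at least $W(\xv)+\ell(\wv)^2$ by \eqref{eq:convexnorm}. The two distances $\norm{\xv\pm\wv-\xv^\star}$ are at most $D$ and differ by at most $2\norm{\wv}$. Therefore $\abs{W^+-W^-}\le4\ell(\wv)$.\qed

\paragraph{Lemma~\ref{lem:first}.}
If $\ip{\nabla f(\xv_0)}{\wv}<0$, then $\xv_0+t\wv\in\dom$ for small $t>0$, and so $\norm{\wv}_{\xv_0}>0$. Hence the gradient is orthogonal to the kernel of the Hessian, and the Newton system has a solution $\vv$.

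Put $\lambda^2=\norm{\vv}_{\xv_0}^2=-\ip{\nabla f(\xv_0)}{\vv}$ and $\delta_0=f(\xv_0)-f^\star$. Cauchy--Schwarz and Lemma~\ref{lem:bounds}(b) give $\lambda^2\ge\delta_0/c>0$. By Lemma~\ref{lem:bounds}(a), every $s\le1/c$ passes the test, so the accepted value is at least $1/(2c)$. Consequently $h_1\ge F-f(\xv_0)+\delta_0/(4c^2)$, which implies both bounds.\qed

\subsection{Proof for inexact steps (Theorem~\ref{thm:inexact})}\label{app:inexact}
After rescaling, the computed direction satisfies
\[
\lambda^2=-\ip\gv\wv=\norm{\wv}_A^2=-2Q(\wv)\ge\Theta\,\frac{\ip\gv\uv^2}{\norm{\uv}_A^2}\qquad\text{whenever }\norm{\uv}_A>0\,.
\]
The Hessians and the linear solves enter our proofs in two ways.

First, Lemma~\ref{lem:bounds}(a) is used to show that tests are passed. These arguments remain valid, because $\sigma\norm{\cdot}_\xv^2\le\sigma'\norm{\cdot}_H^2$ and $c\norm{\cdot}_\xv^2\le c'\norm{\cdot}_H^2$.

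Second, parts (b) and (c) are used to bound $\lambda^2$ from below. Measured with $H$, their bounds grow by a factor of at most $\eta$. Hence \eqref{eq:decrement} becomes $\lambda^2\ge\delta/(\sigma'K)$, and in the first step $\lambda^2\ge\delta_0/c'$. With $N'=\sigma'^2K+700\sigma'K^2$, inequality \eqref{eq:cert} becomes
\[
\norm{\uv}_A^2\le(\sigma'\eta\sigma K+672\eta\sigma K^2)\,a^2/h\le\Theta N'a^2/h\,,
\]
so that $\lambda^2\ge h/N'$. Finally, $c'\le(\sigma')^K$ replaces \eqref{eq:cbound}. The rest of the proofs is unchanged.\qed

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}
Let $m=\lfloor(K/(64\log_2K))^2\rfloor$, and take $K$ large enough that $m>15$. We construct a function with ceiling and accuracy both equal to $m/4$. Multiplying it by $4/m$ gives the theorem.

\paragraph{The chain.}
Let $\nu=1/(8m^2)$ and $\chi(u)=\min\{1,\max\{0,\abs u-1\}\}$. Define $\phi$ by
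\[
\phi(0)=\phi'(0)=0\,,\qquad\phi''(u)=\nu^{1-\chi(u)}-\nu\,.
\]
Then $\phi$ is convex and $C^2$, it vanishes on $[-1,1]$, and $\frac14\max\{\abs u-2,0\}^2\le\phi(u)\le\frac12u^2$. The lower estimate implies
\begin{equation}\label{eq:link}
\phi(u)-u\ge u^2/8-7\,.
\end{equation}
For orthonormal $\ev_1,\dots,\ev_m\in\real^n$, define the linear forms $t_j(\xv)=\ip{\ev_j}{\xv}$, $t_{m+1}=0$, and $u_j=t_j-t_{j+1}$. Note that $\sum_ju_j=t_1$ and $\sum_ju_j(\xv)^2\le4\norm{\xv}_2^2$. Put
\[
g_k(\xv)=\sum_{j=1}^k\phi(u_j(\xv))-t_1(\xv)+2\nu\norm{\xv}_2^2\,,\qquad g=g_m\,,\qquad\norm{\xv}^2=\sum_{j=1}^mu_j(\xv)^2+\nu\norm{\xv}_2^2\,.
\]
By \eqref{eq:link}, $g(\xv)\ge\norm{\xv}^2/8-7m$. On $\{g\le m\}$ we therefore have $\norm{\xv}\le8\sqrt m$ and $\norm{\xv}_2^2\le512m^3$. At the point $\sum_j(m-j+1)\ev_j$ all $u_j$ equal $1$, and $g\le-m+2\nu m^3$. Hence $-7m\le\min g\le-3m/4$.

\paragraph{Stability.}
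We have
\[
\wv^\top\nabla^2g(\xv)\wv=\sum_j\nu^{1-\chi(u_j(\xv))}u_j(\wv)^2+\nu\Big(4\norm{\wv}_2^2-\sum_ju_j(\wv)^2\Big)\ge4\nu\norm{\wv}_2^2\,.
\]
The second term is nonnegative and independent of $\xv$. If $\norm{\xv-\yv}\le r=1/\log_2(1/\nu)$, each coefficient in the first term changes by a factor of at most $\nu^{-r}=2$. Thus \eqref{eq:stable} holds with $\sigma=2$. For any ceiling up to $m$, we have $D/r\le16\sqrt m\log_2(8m^2)\le K$.

\paragraph{Hiding the chain from distant queries.}
Fix a smooth convex function $\rho$ with $\rho(t)=\max\{t,0\}$ for $\abs t\ge1$. The map $(a,b)\mapsto b+\rho(a-b)$ is convex and nondecreasing in both arguments. It is at least $\max\{a,b\}$, with equality when $\abs{a-b}\ge1$. Set
\[
b(\xv)=4\norm{\xv}_2^2-2100m^3\,,\qquad f_k=b+\rho(g_k-b)\,,\qquad f=f_m\,.
\]
Then $f$ is convex and $C^2$, and $f\ge g$. On $\{g\le m\}$ we have $b\le-52m^3<g-1$, so $f=g$ near this set. Hence $f$ has the same level sets as $g$ up to height $m$, and it inherits the properties shown above.

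Let $\Gamma^2=2100m^3+2$. Since $g_k\le g\le3\norm{\xv}_2^2+1$, all the $f_k$ equal $b>0$ in the region $\norm{\xv}_2>\Gamma$.

\paragraph{One link per query.}
For $k<m$, call $\xv$ \emph{$k$-blind} if $\norm{\xv}_2>\Gamma$, or if $\abs{t_j(\xv)}<1/2$ for all $j>k$. Near such a point, $f=f_k$. In the second case, \eqref{eq:link} and $t_1=\sum_{j\le k}u_j+t_{k+1}$ bound $g_k$ from below. So in both cases
\begin{equation}\label{eq:blind}
f(\xv)\ge-7k-1/2\,.
\end{equation}

Draw $(\ev_1,\dots,\ev_m)$ uniformly among orthonormal frames in dimension $n=m+16m^2\Gamma^2$. Fix the random seed of the algorithm. Let it make $T-1$ queries, where $T\le m/15$, and regard its output as query number $T$.

Consider an auxiliary run in which the $k$-th query $\yv_k$ is answered using $f_k$. The function $f_k$ depends only on $\ev_1,\dots,\ev_{k+1}$, so $\yv_k$ depends only on $\ev_1,\dots,\ev_k$. Given these vectors, each $\ev_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. Thus $t_j(\yv_k)^2$ has conditional mean at most $\norm{\yv_k}_2^2/(n-k)$. By Markov's inequality and a union bound over $j$ and $k$, the probability that some $\yv_k$ is not $k$-blind is at most
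\[
\frac{4m^2\Gamma^2}{n-m}=\frac14\,.
\]
Outside this event, the auxiliary run coincides with the true run, by induction on $k$. Then \eqref{eq:blind} gives
\[
f(\yv_T)\ge-\frac{7m}{15}-\frac12>-\frac m2\ge f^\star+\frac m4\,.
\]
Averaging over the seed shows that, for some fixed frame, the algorithm fails with probability at least $3/4$.\qed

\section{A deterministic affine-invariant algorithm}\label{app:det}
We prove Theorem~\ref{thm:det} by modifying \textsc{Reduce}. The two devices used, orthogonal sign patterns and an exponential potential, are standard in derandomization \cite{as}.

Let $m$ be the power of two in $[4K^2,8K^2)$, and let $S\in\{\pm1\}^{m\times m}$ have orthogonal columns. Put $L=1+\log(4m)$, $\tau=h/L$ and $P=\tau/N$. We keep probes $\zv_1,\dots,\zv_m$, all starting at $\xb$, and define
\[
Y_i=\frac{f(\zv_i)-f(\xb)}\tau\,,\qquad Z=\sum_i(1+e^{Y_i})\,,\qquad\pi_i=\frac{1+e^{Y_i}}Z\,,
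\]
\[
A=\sigma\nabla^2f(\xv)+\sum_i\pi_i\Big(\nabla^2f(\zv_i)+\frac1\tau\nabla f(\zv_i)\nabla f(\zv_i)^\top\Big)\,.
\]
The vector $\vv$, the stopping rules and the moves of $\xv$ are as in Algorithm~\ref{alg:probe}. The $j$-th time that a step fails, do the following.
\begin{enumerate}[itemsep=0pt]
\item Halve $s$ from $1$ until $f(\zv_i\pm s\vv)\le f(\zv_i)\pm s\ip{\nabla f(\zv_i)}{\vv}+\frac\sigma2\norm{\vv}_{\zv_i}^2$ for all $i$ and both signs.
\item Choose $\omega\in\{\pm1\}$ such that $\omega\sum_ie^{Y_i}S_{ij}\ip{\nabla f(\zv_i)}{\vv}\le0$.
\item Set $\zv_i\leftarrow\zv_i+S_{ij}\wv_j$ for all $i$, where $\wv_j=\omega s\vv$. There are no resets.
\end{enumerate}

\subsection{Convergence analysis}
\emph{The probes stay in $\dom$.}
We show by induction that $Z\le2m(1+\frac1{40m})^j\le4m$ after $j\le m$ failures. Initially $Z=2m$. Suppose that $Z\le4m$ before a failure. Then $\pi_i\ge1/(4m)$ and $Y_i\le L-1$. Let $b_i=\ip{\nabla f(\zv_i)}{\vv}/\tau$ and $k_i=\sigma\norm{\vv}_{\zv_i}^2/\tau$. From $\norm{\vv}_A^2\le P$ we get
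\[
\sum_i\pi_i(k_i+b_i^2)\le\frac\sigma N\le\frac1{80m}\,,\qquad\text{and hence}\qquad k_i+b_i^2\le\frac1{20}\quad\text{for each }i\,.
\]
So $\abs{b_i}+k_i/2<1/4$, and every right-hand side in step 1 is below $f(\xb)+\tau L\le F$. As in Lemma~\ref{lem:reduce}, it follows that step 1 terminates, that the new probes lie in $\dom$, and that $\ell(\wv_j)>1/(2K)$.

Each $Y_i$ grows by at most $d_i=\omega S_{ij}sb_i+k_i/2$, where $\abs{d_i}<1/4$. Using $e^d\le1+d+d^2$ for $\abs d\le1$ and the choice of $\omega$, we see that $Z$ grows by at most
\[
\sum_ie^{Y_i}\Big(\frac{k_i}2+2b_i^2+\frac{k_i^2}2\Big)\le2Z\sum_i\pi_i(k_i+b_i^2)\le\frac Z{40m}\,.
\]
This completes the induction.

\emph{There are fewer than $m$ failures.}
The norm is Euclidean and the columns of $S$ are orthogonal. After $j$ failures, with $1\le j\le m$, we therefore have
\[
1\ge\frac1m\sum_i\ell(\zv_i-\xb)^2=\sum_{l\le j}\ell(\wv_l)^2>\frac j{4K^2}\,.
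\]
So $j<4K^2\le m$, and the columns of $S$ never run out.

\emph{The stopping rule is correct.}
If $\delta=f(\xv)-f^\star>h$, then $f(\zv_i)-f^\star\le\delta+2h\le3\delta$ for every $i$. Averaging the estimates that led to \eqref{eq:cert} with weights $\pi_i$ gives $\norm{\uv}_A^2\le NLa^2/h=a^2/P$. Hence $\lambda^2\ge P$.

The routine thus returns a point with the properties in Lemma~\ref{lem:reduce}. It moves $\xv$ at most $\lceil2NL\rceil$ times, so it solves $O(NL)$ linear systems and evaluates $O(NL+m^2)$ gradients and Hessians. By the proof of Theorem~\ref{thm:probe}, it is called at most $B$ times. This proves Theorem~\ref{thm:det}.\qed

\end{document}
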